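# Almost Sure Consensus of Linear Multiagent Systems from Sampled Noisy Relative Outputs: Exact Conditions and Optimal Rates

Claude

*Autonomous unpublished manuscript*

We study identical linear agents that observe only sampled relative outputs, corrupted by martingale difference noise of bounded variance. The topology does not depend on the noise. For fixed or switching digraphs that always contain a spanning tree, we prove that almost sure strong consensus can be guaranteed if and only if the agents have no exponentially unstable mode and their sampled model is stabilizable and detectable. For the class of jointly rooted topologies, the exact condition requires detectability at every multiple of the sampling period. One linear protocol, designed without knowledge of the network, covers both cases. If the network size, the weight bounds and a uniform connectivity window are known, the mean square error can be made $O(1/t)$, and the almost sure error $O(\sqrt{\log\log t/t})$ under Gaussian noise. Both orders are optimal for agents with an undamped mode.

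## 1. Introduction

Agents that must agree on a common motion often see one another only at sampling instants and through noisy sensors. A constant feedback gain then leaves a persistent error, and exact agreement requires the noise to be averaged out.

For first-order integrators, Huang and Manton [1] achieved this with decreasing step sizes, and Li and Zhang [2] treated balanced, jointly connected networks. Tang, Huang and Shao [3, Theorems 11 and 14] proved almost sure strong consensus for every sampling period, both on a fixed digraph with a spanning tree and under switching among balanced digraphs with spanning trees. Huang [4] obtained mean square consensus without balance. Chen et al. [5] found the critical growth of the connectivity window and the rate $1/t$ for the first-order protocol on balanced graphs. Random graphs are studied in [6].

General linear agents with additive noise are considered in [7–9]. There each agent uses its own absolute state, or an observer estimate of it, and receives the corresponding vectors from its neighbors. In [9], for example, local feedback leaves a single integrator mode, and the mean square error on a fixed leader–follower graph is $O(t^{-\beta})$ with $\beta<1$. Without noise, agents can be synchronized while keeping their own dynamics [10, 11], even for some exponentially unstable models [12]. To our knowledge, it has not been determined which agents can agree exactly from noisy relative outputs alone.

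We answer this question. The contributions are as follows.

1. We extend the theorems of [3] from integrators to all agents that have no exponentially unstable mode and whose sampled model is stabilizable and detectable. Balance is not needed. For any other agents, no protocol works under Gaussian noise (Theorems 8, 12 and 15).
2. We give the exact condition for topologies that are jointly rooted only on a positive fraction of time windows (Theorem 15).
3. Under uniform connectivity, we determine the optimal mean square and almost sure orders of convergence for Gaussian noise (Theorems 17 and 18).
4. For harmonic oscillators with position measurements and almost every sampling period, we show that the critical growth exponent of the connectivity window is $1/3$ (Proposition 21).

Our protocol requires the agents to know their model, share a clock and distinguish their neighbors. They exchange no messages.

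Several ingredients are borrowed. Coordinates that follow the free motion are used in [10], and alternation between estimation and control is used in [13] for binary measurements. Limits of backward products are used as in [4], and the set-growing argument in Lemma 7 is known [14]. The role of roots of unity in observability from incomplete samples appears in [15, 16]. The lower bounds use standard Gaussian conditioning, and the iterated logarithm bound is in the spirit of [17].

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $J^+$ is the pseudoinverse of $J$. Symmetric matrices are ordered as quadratic forms. The letter $c$ denotes a positive constant, independent of time, that may change from line to line. We write $x\asymp y$ if $x/c\le y\le cx$.

## 2. Problem Formulation

### 2.1. Graph Theory

Digraphs have node set $\{1,\dots,n\}$ with $n\ge2$. An edge $(j,i)$ means that agent $i$ measures agent $j$. Its weight $a_{ij}$ lies in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$, and absent edges have weight zero. The Laplacian is given by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$.

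A digraph is *rooted* if it contains a directed spanning tree. There are at most $n^n$ such trees. A *topology* is a deterministic sequence of digraphs $\mathcal G(k)$, $k\ge0$, with weights $a_{ij}(k)$ and neighbor sets $\mathcal N_i(k)$.

Put $\operatorname{osc}z=\max_iz_i-\min_iz_i$. For a row-stochastic matrix $P$, let $\tau(P)$ be the least constant such that $\operatorname{osc}(Pz)\le\tau(P)\operatorname{osc}z$ for all $z$.

**Lemma 1** (see [18]). *The coefficient $\tau$ is submultiplicative, and $\tau(P)=1-\min_{i,i'}\sum_j\min\{P_{ij},P_{i'j}\}$.*

### 2.2. Consensus Protocols

The agents have deterministic initial states and obey
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^d. \tag{1}$$
The inputs are constant on each interval $[kh,(k+1)h)$. At time $kh$, agent $i$ obtains
$$y_{ij}(k)=C\big(x_j(kh)-x_i(kh)\big)+w_{ij}(k),\qquad j\in\mathcal N_i(k). \tag{2}$$
We call the noise *Gaussian* if all its entries are independent, centered and normal, with a common variance $\sigma^2>0$.

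A *protocol* determines the inputs measurably from the measurements made so far. In the negative results, it may be nonlinear, use the measurements of all agents, and depend on the whole topology.

**Definition 2.** The agents reach *almost sure strong consensus* if there is a random vector $x^*$ such that $x_i(t)-e^{At}x^*\to0$ almost surely (a.s.) for all $i$. Consensus is *impossible* on a topology if, under Gaussian noise, every protocol gives $\mathbb P\{x_1(t)-x_2(t)\to0\}=0$ for Lebesgue-almost every initial state.

Let $F=e^{Ah}$ and $G=\int_0^he^{At}B\,dt$. The conditions on the agents are the following.

- **(C1)** No eigenvalue of $A$ has positive real part.
- **(C2)** $(F,G)$ is stabilizable.
- **(C3)** $(C,F)$ is detectable.
- **(C3′)** $(C,F^b)$ is detectable for every integer $b\ge1$.

*Remark 3.* Suppose that (C1) holds, $(A,B)$ is stabilizable and $(C,A)$ is detectable. By the theorem on nonpathological sampling [19], (C2) and (C3) hold if no two distinct imaginary eigenvalues of $A$ differ by an integer multiple of $2\pi\mathrm i/h$. If none differ by a rational multiple, (C3′) holds as well. Thus at most countably many sampling periods are excluded.

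We now construct the protocol under (C1)–(C3). If $A$ is Hurwitz, zero inputs suffice, so we exclude this case. Choose coordinates in which
$$A=\operatorname{diag}(A_0,A_1),\qquad C=(C_0,C_1),\qquad x_i=(x_i^0,x_i^1),$$
where $A_0\in\mathbb R^{d_0\times d_0}$ has imaginary spectrum and $A_1$ is Hurwitz.

Write $A_0=\Omega+N$, where $\Omega$ is semisimple, $N$ is nilpotent, and the two commute. Then $e^{\Omega t}$ is bounded on $\mathbb R$. Let $r\ge1$ be the least integer with $N^r=0$, and put $F_0=e^{A_0h}$ and $\Phi_k=C_0F_0^k$.

**Lemma 4.** *There is a basis of row vectors $f_1,\dots,f_{d_0}$, where $f_s$ is a row of $C_0F_0^{\rho_s}N^{r_s}$ with $0\le\rho_s<d_0$ and $0\le r_s<r$, such that*
$$\|e^{A_0t}v\|\le c\sum_sK^{r_s}|f_sv|\qquad(K\ge1,\ 0\le t\le Kh). \tag{3}$$

*Proof.* By (C3), the pair $(C_0,F_0)$ is observable. Hence the rows of $C_0F_0^\rho N^j$, $0\le\rho<d_0$, span the row space of $N^j$. Select a basis from these rows for $j=r-1$, and extend it successively for $j=r-2,\dots,0$. Then $\|N^jv\|\le c\sum_{s:r_s\ge j}|f_sv|$. Now use $e^{A_0t}=e^{\Omega t}\sum_{j<r}t^jN^j/j!$. ∎

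By (C2), the reachable subspace of $(F,G)$ contains $\mathbb R^{d_0}\times\{0\}$. We may therefore fix $\nu\ge1$ and matrices $H_l$ with
$$\sum_{l=0}^{\nu-1}F^{\nu-1-l}GH_l=\begin{pmatrix}I\\0\end{pmatrix}. \tag{4}$$

The design parameters are step sizes $a(m)>0$, thresholds $\gamma_m>0$, and integers $0=k_0<k_1<\cdots$ with block lengths $\ell_m=k_{m+1}-k_m\ge\nu$. Put
$$\mathcal I_m=\{k_m,\dots,k_{m+1}-\nu\},\quad S_{ij}(m)=\{k\in\mathcal I_m:j\in\mathcal N_i(k)\},\quad J_{ij}(m)=\sum_{k\in S_{ij}(m)}\Phi_k^\top\Phi_k .$$
In block $m$, agent $i$ *accepts* the edge $(j,i)$ for coordinate $s$ if
$$J_{ij}(m)\ge\gamma_m\,k_{m+1}^{2r_s}\,f_s^\top f_s. \tag{5}$$
The accepted edges form a digraph $\mathcal G^s(m)$. The weight $\hat a^s_{ij}(m)$ of an accepted edge is the value of $a_{ij}$ at the last instant of $S_{ij}(m)$.

Agent $i$ computes $v_i(m)\in\mathbb R^{d_0}$ from
$$f_sv_i(m)=a(m)h\sum_j\hat a^s_{ij}(m)\,f_sJ_{ij}(m)^+\sum_{k\in S_{ij}(m)}\Phi_k^\top y_{ij}(k),\qquad 1\le s\le d_0. \tag{6}$$
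It then applies
$$u_i\big((k_{m+1}-\nu+l)h\big)=H_lF_0^{k_{m+1}}v_i(m),\qquad 0\le l<\nu, \tag{7}$$
and zero input in the rest of the block.

With $\Lambda_m=\ell_m(\ell_m/k_{m+1})^{2r-2}$, our assumptions on the parameters and the noise are as follows.

- **(A1)** $a(m)\to0$, $\sum a(m)=\infty$, $\sum a^2(m)/\gamma_m<\infty$, and $(r-1)\log(k_{m+2}/k_{m+1})=o(a(m))$.
- **(A2)** The vectors $w(k)=(w_{ij}(k))$ form a martingale difference sequence with $\sup_kE\|w(k)\|^2<\infty$.
- **(A3)** $\ell_m\to\infty$ and $\gamma_m=o(\Lambda_m)$.

For any integer $p>2r+2$, the choice
$$k_m=\nu m^p,\qquad a(m)=(m+1)^{-1/2},\qquad\gamma_m=(m+1)^{p-2r} \tag{8}$$
gives $\Lambda_m\asymp m^{p-2r+1}$ and satisfies (A1) and (A3). It uses no information about the network or the noise level.

*Remark 5.* For $A=0$ and $B=C=1$, take $f_1=1$, $\nu=1$, $H_0=1/h$, $k_m=m$ and $\gamma_m=1$. Then $\mathcal G^1(m)=\mathcal G(m)$, and (7) becomes $u_i=a(m)\sum_ja_{ij}(m)y_{ij}(m)$. This is the protocol of [3], and (A1) becomes the step size condition used there.

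## 3. Main Results

### 3.1. Fixed Topology

The preparatory results of this subsection hold for arbitrary topologies and will be used again later. We first reduce the closed loop to scalar recursions.

Let $\xi_i(m)=F_0^{-k_m}x_i^0(k_mh)$. For a coordinate $s$, which we usually omit from the notation, put
$$z(m)=\big(f_s\xi_i(m)\big)_{i=1}^n,\qquad g_m=k_{m+1}^{r_s},\qquad W(m)=I-a(m)hL^s(m),$$
where $L^s(m)$ is the Laplacian of $\mathcal G^s(m)$.

**Lemma 6.** *Assume (C1)–(C3) and (A2). Under protocol (7),*
$$z(m+1)=W(m)z(m)+\eta(m)/g_m,\qquad\eta=\eta'+\eta''. \tag{9}$$
*Here $\eta'$ is a martingale difference sequence that is linear in the noise, $\eta''$ is deterministic, and for some $\lambda_0\in(0,1)$,*
$$E\|\eta'(m)\|^2\le c\,a^2(m)/\gamma_m,\qquad\|\eta''(m)\|\le c\,\lambda_0^m\,a(m)/\sqrt{\gamma_m}. \tag{10}$$
*Given a random variable $z^*$ for each $s$, let $D(m)=\max_sg_m\|z(m)-z^*\mathbf 1\|_\infty$. Then there is a random vector $x^*$ such that*
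$$\|x_i(t)-e^{At}x^*\|\le c\big(D(m)+D(m+1)+\|e^{A_1t}\|\big),\qquad k_mh\le t\le k_{m+1}h. \tag{11}$$

*Proof.* By (4) and (7), we have $\xi_i(m+1)=\xi_i(m)+v_i(m)$, and the inputs of a completed block have no effect on $x_i^1$. Hence, for $k\in S_{ij}(m)$,
$$y_{ij}(k)=\Phi_k\big(\xi_j(m)-\xi_i(m)\big)+w_{ij}(k)+C_1e^{A_1kh}\big(x_j^1(0)-x_i^1(0)\big). \tag{12}$$

Let $J=J_{ij}(m)$ satisfy (5). Then $\ker J\subseteq\ker f_s$, so $f_sJ^+J=f_s$. Evaluating (5) at the vector $J^+f_s^\top$ gives
$$\sum_{k\in S_{ij}(m)}\|f_sJ^+\Phi_k^\top\|^2=f_sJ^+f_s^\top\le\frac1{\gamma_mg_m^2}.$$
Insert (12) into (6). The three terms produce $-a(m)hL^s(m)z(m)$, $\eta'(m)/g_m$ and $\eta''(m)/g_m$, respectively. The first bound in (10) follows from orthogonality of martingale differences. The second follows from the Cauchy–Schwarz inequality and $k_m\ge m$.

Define $\xi^*$ by $f_s\xi^*=z^*$ for each $s$, and let $x^*=(\xi^*,0)$. During block $m$, the state $x_i(t)$ differs from $(e^{A_0t}\xi_i(m),e^{A_1t}x_i^1(0))$ by at most $c\|F_0^{k_{m+1}}v_i(m)\|$. Applying (3) with $K=k_{m+1}$ to $\xi_i(m)-\xi^*$ and to $v_i(m)$ gives (11). ∎

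Write
$$\Gamma(m,l)=W(m-1)\cdots W(l),\qquad\Sigma(l,m)=a(l)+\dots+a(m-1),\qquad a_0=\min\{1,(2hn\bar a)^{-1}\}.$$
The matrix $W(m)$ is stochastic whenever $a(m)\le a_0$.

**Lemma 7.** *Let $0<\delta\le1$. Suppose that the steps in $\Sigma=\Sigma(l,m)$ are at most $a_0$, and that the indices at which $\mathcal G^s$ is rooted contribute at least $\delta\Sigma$ to this sum. Then $\tau(\Gamma(m,l))\le ce^{-\mu\Sigma}$, where $c,\mu>0$ depend only on $\delta,n,h,\underline a,\bar a$.*

*Proof.* Put $M=4n/\delta$. Cut the index interval into segments with step sums in $[M,M+1]$ and a remainder with sum below $M$. Call a segment good if its rooted indices contribute at least $2n$. Rooted indices in the other segments contribute at most $\delta\Sigma/2$. So there are at least $(\delta\Sigma/2-M)/(M+1)$ good segments.

Cut a good segment into $n$ pieces, in each of which the rooted indices contribute at least $1$. In each piece, some spanning tree is present at indices with step sum at least $n^{-n}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product over the piece has entries at least
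$$\epsilon=e^{-2hn\bar a(M+1)}\min\{1,h\underline a\,n^{-n}\}$$
on the diagonal and at the positions $(i,j)$ of the tree edges $(j,i)$.

Write the product over the segment as $P_1\cdots P_n$, with one factor for each piece. Let $X_b(i)=\{j:(P_1\cdots P_b)_{ij}\ge\epsilon^b\}$, with $X_0(i)=\{i\}$. These sets increase with $b$. If $X_b(i)$ and $X_b(i')$ are disjoint, one of them misses the root of the tree of $P_{b+1}$. A tree edge enters that set, so it grows strictly at the next step. Hence $X_n(i)$ and $X_n(i')$ meet. By Lemma 1, each good segment has $\tau\le1-\epsilon^n$, and the conclusion follows by submultiplicativity. ∎

**Theorem 8.** *Assume (C1)–(C3), (A1) and (A2). If $\mathcal G^s(m)$ is rooted for every $s$ and all large $m$, then protocol (7) gives almost sure strong consensus.*

*Proof.* Fix $s$ and take $\mu$ from Lemma 7 with $\delta=1$. By (A1), $\kappa_m:=g_{m+1}/g_m=1+o(a(m))$. Choose $m_0$ such that for $m\ge m_0$ the graph $\mathcal G^s(m)$ is rooted, $a(m)\le a_0$ and $\kappa_m\le e^{\mu a(m)/2}$.

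By (10), (A1) and the $L^2$ martingale convergence theorem [20], the series $\sum Q_m\eta(m)$ converges a.s. for each bounded deterministic matrix sequence $Q_m$. In particular, $\chi(m)=\sum_{l\ge m}\kappa_l\eta(l)\to0$ a.s. The vector $\zeta(m)=g_mz(m)+\chi(m)$ satisfies
$$\zeta(m+1)=\kappa_mW(m)\zeta(m)+\big(I-\kappa_mW(m)\big)\chi(m),$$
and the last term is $o(a(m))$ a.s. Lemma 7 gives
$$\operatorname{osc}\zeta(m)\le ce^{-\mu\Sigma(m_0,m)/2}\operatorname{osc}\zeta(m_0)+\sum_{l=m_0}^{m-1}e^{-\mu\Sigma(l+1,m)/2}\,o(a(l)).$$
The sums $\sum_la(l)e^{-\mu\Sigma(l+1,m)/2}$ are bounded in $m$, and each fixed term tends to zero. Therefore $g_m\operatorname{osc}z(m)\to0$ a.s.

For $l\ge m_0$, the ranges of the entries in each column of $\Gamma(m,l)$ are nested in $m$ and shrink to a point. So $\Gamma(m,l)\to\mathbf 1\pi(l)^\top$, where $\pi(l)$ is a deterministic probability vector and $\pi(l)^\top=\pi(l+1)^\top W(l)$. The weighted mean $\bar z(m)=\pi(m)^\top z(m)$ has increments $\pi(m+1)^\top\eta(m)/g_m$.

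The series $\sum\pi(m+1)^\top\eta(m)$ converges a.s., and $g_m$ is nondecreasing. By Abel's inequality, $\bar z(m)$ has a limit $z^*$, and
$$g_m|\bar z(m)-z^*|\le\sup_{m'\ge m}\Big|\sum_{l=m}^{m'}\pi(l+1)^\top\eta(l)\Big|\to0\quad\text{a.s.}$$
Thus $D(m)\to0$ a.s., and (11) completes the proof. ∎

*Remark 9.* By Remark 5, Theorem 8 contains Theorems 11 and 14 of [3], with the same protocol and step sizes and without the balance assumption.

For general agents, we must show that enough edges pass the test (5).

**Lemma 10.** *Let $U\subseteq\ker C_0$ be a subspace, and put $[v]=\operatorname{dist}(v,U)$. Let $K\ge d_0$, and let $X\subseteq\{0,\dots,K\}$ have at least $r$ elements. If $e^{\Omega(k-\rho_s)h}U=U$ for all $k\in X$, then for every $v$,*
$$\sum_{k\in X}[F_0^kv]^2\ge c^{-1}|X|\,(|X|/K)^{2r-2}K^{2r_s}|f_sv|^2 .$$

*Proof.* The polynomial $\varphi(t)=e^{N(t-\rho_s)h}F_0^{\rho_s}v$ has degree less than $r$, and $F_0^kv=e^{\Omega(k-\rho_s)h}\varphi(k)$. Hence
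$$\|C_0\varphi(k)\|\le c[\varphi(k)]\le c[F_0^kv],\qquad k\in X.$$
Moreover, $h^{r_s}f_sv$ is an entry of $C_0\varphi^{(r_s)}(\rho_s)$.

Let $b=\lfloor|X|/r\rfloor$. Taking every $b$th element of $X$ gives $b$ disjoint $r$-tuples, each with gaps at least $b$. The Lagrange basis polynomials of such a tuple have $r_s$th derivatives bounded by $cK^{r-1-r_s}b^{1-r}$ on $[0,K]$. Interpolating $C_0\varphi$ on the tuple gives
$$K^{2r_s}|f_sv|^2\le c(K/b)^{2r-2}\sum_{k\text{ in the tuple}}[F_0^kv]^2.$$
Sum over the tuples and use $b\ge|X|/(2r)$. ∎

The next lemma is the basis of the negative results.

**Lemma 11.** *Let the agents, topology, protocol and initial state be arbitrary, and let the noise be Gaussian. Let $\mathcal S$ be the set of $k$ for which $\mathcal G(k)$ has an edge. For $v\ne0$, define*
$$V_k^{-1}=1+\frac{2(n-1)}{\sigma^2}\sum_{l\in\mathcal S,\ l<k}\|CF^lv\|^2.$$
*Replace $x_1(0)$ by $x_1(0)+\vartheta v$, where $\vartheta$ is standard normal and independent of the noise. Then there are a filtration $\mathcal H_k$, generated by variables jointly Gaussian with $\vartheta$, and $\mathcal H_k$-measurable variables $\tilde\vartheta_k$, such that $\operatorname{Var}(\vartheta\mid\mathcal H_k)=V_k$ and*
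$$\Delta_k:=\|x_1(kh)-x_2(kh)\|\ge\|F^kv\|\,|\vartheta-\tilde\vartheta_k|,\qquad\mathbb P\{\Delta_k\le\epsilon\}\le\frac{\epsilon}{\|F^kv\|\sqrt{V_k}}. \tag{13}$$
*If $\inf_k\|F^kv\|^2V_k>0$ for some $v$, then consensus is impossible on this topology.*

*Proof.* Let $\mathcal H_k$ be generated by the variables
$$w_{1j}(l)-\vartheta CF^lv,\qquad w_{j1}(l)+\vartheta CF^lv,\qquad w_{ij}(l),$$
with $i,j\ne1$, $l\in\mathcal S$ and $l<k$. Given $\mathcal H_k$, the variable $\vartheta$ is normal with variance $V_k$.

By induction, all measurements and inputs at instants $l<k$ are $\mathcal H_k$-measurable. Hence so is $x_1(kh)-x_2(kh)-\vartheta F^kv$. Projecting onto $F^kv$ gives the first inequality in (13). The bound on the conditional normal density gives the second.

If the infimum is positive, Fatou's lemma gives $\mathbb P\{\Delta_k\to0\}\le c\epsilon$ for every $\epsilon>0$. So the probability of agreement vanishes at almost every point of every line of initial states with direction $(v,0,\dots,0)$. Fubini's theorem finishes the proof. ∎

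**Theorem 12.**

*(i) Assume (C1)–(C3) and (A1)–(A3). On every fixed rooted digraph, protocol (7) gives almost sure strong consensus.*

*(ii) If one of (C1)–(C3) fails, consensus is impossible on every topology.*

*Proof.* (i) Every edge has $S_{ij}(m)=\mathcal I_m$. Observability gives $\sum_{l<d_0}\|\Phi_{k+l}v\|^2\ge c^{-1}\|F_0^kv\|^2$. Apply Lemma 10 with $U=\{0\}$, $K=k_{m+1}$, and $X$ equal to $\mathcal I_m$ without its last $d_0$ elements. For large $m$ this gives
$$J_{ij}(m)\ge c^{-1}\Lambda_mk_{m+1}^{2r_s}f_s^\top f_s.$$
By (A3), every edge is eventually accepted, and Theorem 8 applies.

(ii) If (C2) fails, there is a complex row vector $\psi\ne0$ with $\psi F=\lambda\psi$, $\psi G=0$ and $|\lambda|\ge1$. Then $\psi(x_1-x_2)(kh)=\lambda^k\psi(x_1-x_2)(0)$, which tends to zero only for a null set of initial states.

In the other two cases we use Lemma 11. Let $v$ be a nonzero real or imaginary part of an eigenvector of $F$ with eigenvalue $\lambda$, so that $\|F^kv\|\asymp|\lambda|^k$. If (C1) fails, choose $|\lambda|>1$. Then $V_k^{-1}\le c|\lambda|^{2k}$. If (C3) fails, choose the eigenvector in $\ker C$ with $|\lambda|\ge1$. Then $V_k=1$. In both cases $\inf_k\|F^kv\|^2V_k>0$. ∎

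### 3.2. Time-Varying Topology

We consider two classes of topologies.

- **(A4)** Every $\mathcal G(k)$ is rooted.
- **(A4′)** For some $T\ge1$, the set $\mathcal R$ of those $k$ for which $\mathcal G(k)\cup\dots\cup\mathcal G(k+T-1)$ is rooted has positive lower density.

An edge may now be sampled at very irregular instants. Even under (A4), it can happen that no single edge reveals a whole relative state. This is why (5) is tested one coordinate at a time. We handle irregular sampling with Szemerédi's theorem.

**Lemma 13** (see [21]). *For every $\delta>0$ and every integer $j\ge2$ there is an $M$ such that any subset of $M$ consecutive integers with at least $\delta M$ elements contains a nonconstant $j$-term arithmetic progression.*

Let $q$ be the least common multiple of the orders of all roots of unity that are ratios of eigenvalues of $F_0$.

**Lemma 14.** *Assume (C1) and (C3), and let $\delta>0$. Let $S\subseteq\mathcal I_m$ with $|S|\ge\delta\ell_m$. Suppose that either (a) all elements of $S$ are congruent to $\rho_s$ modulo $q$, or (b) (C3′) holds. Then, whenever $\ell_m\ge c_\delta$,*
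$$\sum_{k\in S}\Phi_k^\top\Phi_k\ge c_\delta^{-1}\Lambda_m\,k_{m+1}^{2r_s}f_s^\top f_s.$$
*The constant $c_\delta$ depends only on $\delta$, $h$ and the agent model.*

*Proof.* Let $U_b$ be the unobservable subspace of $(C_0,F_0^b)$. In case (b), every $U_b$ equals $U:=\{0\}$.

In case (a), put $U=U_q$. We claim that $U_{qj}=U$ for every $j\ge1$. By the choice of $q$, the map $\lambda\mapsto\lambda^j$ is injective on the spectrum of $F_0^q$, and its derivative does not vanish there. It therefore has a holomorphic inverse near the spectrum of $F_0^{qj}$. Hence $F_0^q$ is a polynomial in $F_0^{qj}$, and the two matrices have the same invariant subspaces. This proves the claim. Also, $e^{\Omega qh}$ is the semisimple part of $F_0^q$ and hence a polynomial in it, so $e^{\Omega qh}U=U$.

Take $M$ from Lemma 13 for density $\delta/2$ and $d_0+1$ terms. Cut $\mathcal I_m$ into intervals of length $M$ and a remainder. At least $\delta\ell_m/(2M)-1$ of these intervals contain $\delta M/2$ or more elements of $S$. In each such interval, choose a progression $k,k+b,\dots,k+d_0b$ in $S$. Here $b\le M$, and $q$ divides $b$ in case (a).

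The quadratic form $x\mapsto\sum_{l<d_0}\|C_0F_0^{bl}x\|^2$ has kernel $U_b=U$, and only finitely many $b$ occur. Therefore
$$\sum_{l<d_0}\|\Phi_{k+lb}v\|^2\ge c_\delta^{-1}[F_0^kv]^2 .$$
Sum over the chosen progressions, and apply Lemma 10 with $K=k_{m+1}$ to the set of their first terms. ∎

**Theorem 15.** *Assume (C1), (C2) and (A2).*

*(i) Under (C3) and (A4), protocol (7) gives almost sure strong consensus for all parameters satisfying (A1) and (A3).*

*(ii) Under (C3) and (A4), or under (C3′) and (A4′), protocol (7) with parameters (8) gives*
$$\|x_i(t)-e^{At}x^*\|=o\big(t^{-1/2+(r+1)/p}\big)\quad\text{a.s.}$$

*(iii) If (C3′) fails, consensus is impossible on some periodic, undirected topology satisfying (A4′).*

*Proof.* (i) For large $m$, at least $\ell_m/(2q)$ instants of $\mathcal I_m$ are congruent to $\rho_s$ modulo $q$. Some spanning tree is present at $\ell_m/(2qn^n)$ or more of them. By Lemma 14(a) and (A3), its edges are accepted for coordinate $s$ when $m$ is large. Theorem 8 applies.

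(ii) We first show that there is an $\epsilon\in(0,1)$ with the following property. For large $m$ and $m'=\lfloor\epsilon m\rfloor$, at least $m/c$ of the graphs $\mathcal G^s(l)$, $m'\le l<m$, are rooted. Under (C3) and (A4), this follows from the proof of (i).

Under (C3′) and (A4′), choose $\delta>0$ with $|\mathcal R\cap[0,K)|\ge3\delta K$ for large $K$, and put $\epsilon=\delta^{1/p}$. Call block $l$ rich if it contains at least $\delta\ell_l$ elements of $\mathcal R$. The blocks before $m'$ contain at most $\delta k_m$ elements of $\mathcal R$, and so do the blocks before $m$ that are not rich. Each block before $m$ has length at most $pk_m/m$. Hence at least $\delta m/p$ blocks with index in $[m',m)$ are rich.

Consider a rich block with $l$ large. At least $\delta\ell_l/2$ windows of length $T$ lie in $\mathcal I_l$ and have a rooted union. Some spanning tree lies in at least a fraction $n^{-n}$ of these unions. Each instant belongs to at most $T$ windows, so every edge of this tree satisfies
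$$|S_{ij}(l)|\ge\frac{\delta\ell_l}{2Tn^n}. \tag{14}$$
By Lemma 14(b), the tree is accepted. This proves the property.

The rooted indices in $[m',m)$ contribute at least $\sqrt m/c$ to $\Sigma(m',m)\le2\sqrt m$. For large $m$, Lemma 7 and (9) give
$$\operatorname{osc}z(m)\le ce^{-\sqrt m/c}\operatorname{osc}z(m')+2\sum_{l\ge m'}\|\eta(l)\|/g_l. \tag{15}$$
Put $\alpha=p/2-r-1>0$. By (8) and (10), $E\|\eta(l)\|=O(l^{-\alpha-3/2})$, so $\sum l^\alpha\|\eta(l)\|<\infty$ a.s. Since $W(m)$ is eventually stochastic, $z(m)$ is a.s. bounded, and (15) shows that $\operatorname{osc}z(m)\to0$.

For large $m$, every later entry of $z$ lies within $\sum_{l\ge m}\|\eta(l)\|/g_l$ of the interval $[\min_iz_i(m),\max_iz_i(m)]$. Hence $z(m)\to z^*\mathbf 1$ for some $z^*$, and
$$\|z(m)-z^*\mathbf 1\|_\infty\le\operatorname{osc}z(m)+\sum_{l\ge m}\|\eta(l)\|/g_l. \tag{16}$$
The sequence $g_m$ grows at most polynomially, and $g_m/g_{m'}$ is bounded. So (15) and (16) give $D(m)=o(m^{-\alpha})$ a.s. Since $t\asymp m^p$ in block $m$, the assertion follows from (11).

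(iii) For some $b$, the matrix $F^b$ has an eigenvector in $\ker C$ whose eigenvalue has modulus at least one. Let $v$ be a nonzero real or imaginary part of it. Let $\mathcal G(k)$ be complete when $b$ divides $k$, and empty otherwise. Then $V_k=1$ and $\inf_k\|F^kv\|>0$, so Lemma 11 applies. ∎

*Remark 16.* By Theorems 12 and 15, (C1)–(C3) is the exact condition on each topology satisfying (A4). Likewise, (C1), (C2) and (C3′) together form the exact condition for the class (A4′).

Part (ii) also covers stationary ergodic graph sequences that are independent of the noise and whose edges of positive probability form a rooted graph. For such a sequence, a sufficiently long window has a rooted union with positive probability. The ergodic theorem then gives (A4′) a.s., and we may condition on the topology.

### 3.3. Convergence Rate

The exponent in Theorem 15(ii) approaches $-1/2$ as $p$ grows. With some knowledge of the network, the loss can be removed.

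**Theorem 17.** *Assume (C1), (C2) and (A2). Assume also either (C3) and (A4), or (C3′) and (A4′) with $\mathcal R$ containing every $k$. There are $\theta,\gamma>0$, depending only on the agent model and on $h,n,T,\underline a,\bar a$, such that protocol (7) with*
$$a(m)=a_0,\qquad\ell_m=\nu+\lceil\theta k_m\rceil,\qquad\gamma_m=\gamma k_{m+1}$$
*gives almost sure strong consensus and $E\|x_i(t)-e^{At}x^*\|^2=O(1/t)$. If the noise is Gaussian, then also*
$$\|x_i(t)-e^{At}x^*\|=O\big(\sqrt{\log\log t/t}\big)\quad\text{a.s.}$$

*Proof.* Take $\mu$ from Lemma 7 with $\delta=1$, and define $\theta$ by $(1+\theta)^r=e^{\mu a_0}$. Then $\Lambda_m\asymp k_{m+1}\asymp(1+\theta)^m$.

The count in the proof of Theorem 15(i), or (14) in the second case, applies to every late block. By Lemma 14, if $\gamma$ is small enough, $\mathcal G^s(m)$ is rooted for all large $m$. Hence $\tau(\Gamma(m,l))\le c(1+\theta)^{-r(m-l)}$ for all $l\le m$, and
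$$\operatorname{osc}z(m)\le c(1+\theta)^{-rm}+c\sum_{l<m}(1+\theta)^{-r(m-l)}\|\eta(l)\|/g_l .$$

Put $Y_l=\sqrt{k_{l+1}}\max_s\|\eta(l)\|$. By (10), $\sup_lEY_l^2<\infty$, so $Y_l=O(l)$ a.s. by the Borel–Cantelli lemma. As before, $z(m)$ converges to some $z^*\mathbf 1$ and (16) holds. Since $r_s\le r-1$, we obtain
$$\sqrt{k_{m+1}}\,D(m)\le c+c\sum_{l\ge0}(1+\theta)^{-|m-l|/2}\,Y_l. \tag{17}$$
The right side is bounded in $L^2$ and is $O(m)$ a.s. With (11), this proves the first two assertions.

For Gaussian noise, the vectors $\sqrt{k_{l+1}}\,\eta(l)$ are Gaussian with bounded means and covariances. Then $Y_l=O(\sqrt{\log l})$ a.s., so the right side of (17) is $O(\sqrt{\log m})$. Finally, $m\asymp\log t$ in block $m$. ∎

**Theorem 18.** *Suppose that $A$ has an eigenvalue on the imaginary axis and that the noise is Gaussian. For every topology, every protocol and Lebesgue-almost every initial state,*
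$$\limsup_{t\to\infty}\,tE\|x_1(t)-x_2(t)\|^2>0,\qquad\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\,\|x_1(t)-x_2(t)\|>0\quad\text{a.s.}$$

*Proof.* Use Lemma 11 with a vector $v$ such that $\|F^kv\|\asymp1$. Enlarge $\mathcal H_k$ by $k$ auxiliary observations of $\vartheta$, one per instant, with independent standard normal errors. This adds $k$ to $V_k^{-1}$ and preserves (13). Now $V_k\asymp1/k$.

By (13), $\mathbb P\{\sqrt k\Delta_k\le\epsilon\}\le c\epsilon$ for every $\epsilon>0$. Markov's inequality and Fatou's lemma show that the values of $\vartheta$ for which $kE[\Delta_k^2\mid\vartheta]\to0$ form a null set. The first assertion follows by Fubini's theorem.

For the second assertion, let $\hat\vartheta_k=E[\vartheta\mid\mathcal H_k]$. Choose an integer $M$ with $V_{Mk}\le V_k/64$ for all $k\ge1$, and consider $k=M^m$. The increment $\hat\vartheta_{Mk}-\hat\vartheta_k$ is centered, normal and independent of $\mathcal H_k$, with variance $V_k-V_{Mk}\ge V_k/4$. Thus, for a standard normal $Z$,
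$$\mathbb P\Big\{|\hat\vartheta_{Mk}-\tilde\vartheta_k|\ge\tfrac12\sqrt{V_k\log m}\ \Big|\ \mathcal H_k\Big\}\ge\mathbb P\{|Z|\ge\sqrt{\log m}\}.$$
The right side is not summable in $m$. By the conditional Borel–Cantelli lemma [20], these events occur infinitely often a.s.

On the other hand, the Borel–Cantelli lemma shows that a.s., for all large $m$,
$$|\vartheta-\hat\vartheta_{Mk}|\le2\sqrt{V_{Mk}\log m}\le\tfrac14\sqrt{V_k\log m}.$$
Hence $|\vartheta-\tilde\vartheta_k|\ge\frac14\sqrt{V_k\log m}$ infinitely often. Since $\log m\sim\log\log k$, (13) and Fubini's theorem finish the proof. ∎

## 4. Examples

**Example 19.** Consider chains of $d$ integrators that measure only relative positions. By Remark 3, conditions (C1), (C2) and (C3′) hold for every $h>0$. On every topology satisfying (A4′), the parameters (8) drive the agents a.s. to a common polynomial trajectory. Thus the freedom to use any sampling period, established in [3] for $d=1$, holds for every order.

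**Example 20.** Consider harmonic oscillators with
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=(1,\ 0).$$
Under (A4), consensus can be guaranteed exactly when $h/\pi$ is not an integer. It can be guaranteed on all topologies satisfying (A4′) exactly when $h/\pi$ is irrational.

For these oscillators we can also allow growing windows, as [5] does for integrators. Say that a topology has *exponent $\beta$* if, for some $c$ and all large $k$, the union of its graphs over $[k,k+ck^\beta]$ is rooted.

**Proposition 21.** *Consider the agents of Example 20.*

*(i) If $h/\pi$ is irrational and (A2) holds, then protocol (7), with parameters depending only on $h$, gives almost sure strong consensus on every topology of exponent $1/3$.*

*(ii) For almost every $h$ and every $\beta>1/3$, consensus is impossible on some topology of exponent $\beta$.*

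*Proof.* Put $\alpha=h/\pi$. We use three facts about continued fractions [22]. Let $Q$ be the denominator of a convergent of $\alpha$.

- Any $Q$ consecutive points $k\alpha$ are $1/(2Q)$-separated modulo $1$.
- Every point of the circle is within $2/Q$ of one of them.
- For almost every $\alpha$, the ratio of the logarithms of consecutive denominators tends to $1$.

(i) Let $\ell_m$ be a denominator with $\ell_m\ge\max\{k_m,\nu\}$. Put $a(m)=(m+1)^{-1}$ and $\gamma_m=(m+1)^{-1/2}$. Since $r=1$, (A1) holds.

Because $k_{m+1}\le2\ell_m$, for large $m$ the set $\mathcal I_m$ contains at least $\ell_m^{2/3}/c$ disjoint windows with rooted unions. So each edge of some spanning tree is sampled on a set $S\subseteq\mathcal I_m$ with $|S|\ge\ell_m^{2/3}/c$.

For each $v$ there is a $\phi$ with $|\Phi_kv|=\|v\|\,|\sin\pi(k\alpha-\phi)|$ for all $k$. By separation, once $|S|\ge4$, at least half of the points $k\alpha$, $k\in S$, are at distance $|S|/(16\ell_m)$ or more from $\phi$ modulo $1$. Hence
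$$J_{ij}(m)\ge c^{-1}|S|^3\ell_m^{-2}I\ge c^{-1}I.$$
As $\gamma_m\to0$, the tree is accepted for large $m$, and Theorem 8 applies.

(ii) Choose a rational $\beta'$ with $1/3<\beta'<\min\{\beta,1\}$, and let
$$\mathcal S=\{k\ge1:\operatorname{dist}(k\alpha,\mathbb Z)\le k^{-\beta'}\}.$$
Let $\mathcal G(k)$ be complete for $k\in\mathcal S$ and empty otherwise.

For almost every $\alpha$ and all large $k$, there is a denominator $Q$ with $4k^{\beta'}\le Q\le\min\{k^\beta,k\}$. Some $k'\in[k,k+Q)$ then satisfies $\operatorname{dist}(k'\alpha,\mathbb Z)\le2/Q\le(k')^{-\beta'}$. So the topology has exponent $\beta$.

The integral of $\sum_{k\in\mathcal S}\sin^2(\pi k\alpha)$ over any unit interval of $\alpha$ is at most $c\sum_kk^{-3\beta'}<\infty$. The sum is therefore finite for almost every $\alpha$. For $v=(0,1)^\top$ we have $CF^kv=\sin(\pi k\alpha)$ and $\|F^kv\|=1$, so Lemma 11 applies. Since $\beta'$ is rational, one null set of sampling periods serves for all $\beta$. ∎

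## 5. Conclusion

We have determined which identical linear agents can reach almost sure strong consensus from sampled noisy relative outputs, for rooted topologies and for the class of jointly rooted topologies. The protocol contains the first-order protocol of [3] as a special case. When tuned to a uniformly connected network, it attains the optimal orders of convergence under Gaussian noise. We have not treated topologies that depend on the noise, or decided whether the optimal orders can be attained without knowledge of the network.
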